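# Computing Tight Privacy Guarantees for Heterogeneous Compositions in Time $\eta^{-4/9}$

Claude

*Autonomous unpublished manuscript*

## Abstract

Accountants based on the Fast Fourier Transform (FFT) evaluate the tight privacy parameter $\delta(\varepsilon)$ of a composition to within an error $\eta$. Their known worst-case cost is at least linear in $1/\eta$. We give a randomised Fourier accountant whose cost grows as $\eta^{-4/9}$. For $k$ discrete-valued mechanisms, of which $m$ are distinct and have $N$ outputs in total, it uses $\widetilde O\big(N+m((1+\varepsilon)/\eta)^{4/9}\big)$ operations. The dependence on $k$ is polylogarithmic, and the privacy losses need not be small or smoothly distributed. For the optimal composition problem of Murtagh and Vadhan at bounded $\varepsilon$, the cost drops to $\widetilde O\big(m+\min\{\eta^{-4/9},(k/\eta)^{2/5}\}\big)$. The method samples a pruned grid of frequencies and subtracts a control variate whose error is a product of two sampling errors.

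## 1 Introduction

The guarantee of a differentially private (DP) algorithm (Dwork et al., 2006) usually has to be assembled from the guarantees of many steps. The tight value $\delta(\varepsilon)$ is determined by a convolution of privacy loss distributions (PLDs) (Sommer et al., 2019), which can be approximated by FFT (Koskela et al., 2020). Exact evaluation is #P-hard (Murtagh and Vadhan, 2018), so the basic question is what an error $\eta$ costs. For $k$ mechanisms, $m$ of them distinct, Koskela and Honkela (2021, Lemma 10) show that

$$O\Big(\frac{mk^2C_k}{\eta}\log\frac{k^2C_k}{\eta}\Big)$$

operations suffice, where $C_k$ is the average max-divergence of the mechanisms.

Later work has improved the dependence on $k$. When the privacy loss has a bounded effective range, Gopi et al. (2021) obtain $\widetilde O(m\sqrt k/\eta)$. For a broad class of mechanisms, Ghazi et al. (2022) obtain $\widetilde O(1/\eta)$ for self-composition and $\widetilde O(k/\eta)$ for distinct mechanisms. These two results permit a shift of $\eta$ in $\varepsilon$ together with a much smaller error in $\delta$. That guarantee implies an additive error $O(\eta)$, but is not implied by one.

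The proven dependence on the error has remained linear. For the related problem of random allocation, Feldman and Shenfeld (2026) prove a nearly linear dependence, and observe a square-root dependence in experiments with the discretisation of Doroshenko et al. (2022). Monte Carlo accounting (Wang et al., 2023) has a quadratic dependence. Su et al. (2026) reach very high accuracy for discrete Gaussian mechanisms by using their lattice structure.

The rate $\eta^{-1/2}$ is a natural limit for accountants that output a discretised PLD. Their privacy curves are piecewise linear in $e^\varepsilon$, and following a strongly convex curve to within $\eta$ takes about $\eta^{-1/2}$ pieces. We show that a single value $\delta(\varepsilon)$ can be computed polynomially faster than this.

**Our Contribution.**

- We estimate $\delta(\varepsilon)$ to within $\eta$ in $\widetilde O\big(N+m((1+\varepsilon)/\eta)^{4/9}\big)$ operations for arbitrary finitely supported mechanisms, where $N$ is the input size (Theorem 8).
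- We give a variant for small $\delta$, whose error is proportional to the moments accountant bound (Corollary 9).
- For mechanisms specified by pairs $(\varepsilon_j,\delta_j)$, we make the dependence on $m$ additive and reach the exponent $2/5$ at high accuracy (Theorem 10).

The algorithms are randomised. Their guarantees hold with probability $1-\gamma$, at the price of a factor $\log(1/\gamma)$.

Several ingredients come from earlier work. The integral representation is that of the saddle-point accountant (Alghamdi et al., 2022), and Su et al. (2026) also discard quadrature nodes at which the characteristic function is negligible. Sampling along random arithmetic progressions is a tool of sparse Fourier algorithms (Gilbert et al., 2005). Lemma 3 combines the non-uniform FFT (Dutt and Rokhlin, 1993) with meeting in the middle (Horowitz and Sahni, 1974). The counting argument of Lemma 2 adapts one from Cayley graph sparsification (Basu et al., 2025; Hsieh et al., 2025). The control variates draw on Latin hypercube sampling (McKay et al., 1979) and on doubly robust and bidirectional estimation (Bang and Robins, 2005; Banerjee and Lofgren, 2015). Evaluating a product through power sums is familiar from subset sum algorithms (Jin and Wu, 2019).

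## 2 Differential Privacy

Let $\varepsilon\ge0$. A mechanism $\mathcal M$ is $(\varepsilon,\delta)$-DP if

$$\Pr(\mathcal M(X)\in E)\le e^\varepsilon\Pr(\mathcal M(Y)\in E)+\delta$$

for all neighbouring data sets $X,Y$ and all events $E$. The least such $\delta$ is denoted $\delta(\varepsilon)$.

We study a non-adaptive composition in which $\mathcal M_j$ occurs $k_j\ge1$ times, $1\le j\le m$, and we put $k=\sum_jk_j$. As in Koskela and Honkela (2021), a worst-case pair of output distributions $f_{X,j},f_{Y,j}$ is given for each $j$. These are listed explicitly, with $N$ outputs in total.

Operations are counted in exact arithmetic. Elementary functions, rounding to a grid and drawing a uniform random number have unit cost.

## 3 Privacy Loss Distribution

### 3.1 Tight Bounds for Compositions

Write $[s]$ for the unit mass at $s$. A *list* is a finitely supported signed measure $\rho$ on $\mathbb R$, stored atom by atom. It has $\#\rho$ entries, total absolute weight $\|\rho\|$ and transform $\widehat\rho(t)=\int e^{ity}\,d\rho(y)$.

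The PLD of $\mathcal M_j$ is

$$\omega_j=\sum_o f_{X,j}(o)\,\Big[\log\frac{f_{X,j}(o)}{f_{Y,j}(o)}\Big],$$

where $o$ ranges over the outputs with both probabilities positive. The convolution $\omega=\omega_1^{*k_1}*\cdots*\omega_m^{*k_m}$ satisfies $\int d\omega\le1$ and $\int e^{-s}d\omega\le1$. By Theorem 4 of Koskela and Honkela (2021), $\delta(\varepsilon)=\max\{\delta_{X/Y}(\varepsilon),\delta_{Y/X}(\varepsilon)\}$, where

$$\delta_{X/Y}(\varepsilon)=\delta_\infty+\int(1-e^{\varepsilon-s})_+\,d\omega(s),\qquad\delta_\infty=1-\int d\omega.\tag{1}$$

The two directions are computed in the same way, so we treat only $\delta_{X/Y}$.

### 3.2 An Integral Representation

Put $Z(\lambda)=\int e^{\lambda(s-\varepsilon)}d\omega(s)$. This factorises over the mechanisms and costs $O(N)$ operations. Given $\lambda\in\mathbb R$ and a scale $\sigma>0$, let $\mu_j$ be the law of $(s-\varepsilon/k)/\sigma$ under the probability measure proportional to $e^{\lambda s}\omega_j$. Let $\mu=\mu_1^{*k_1}*\cdots*\mu_m^{*k_m}$.

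**Lemma 1.** *Let $\omega\ne0$, $\alpha=\sigma\lambda$, $\beta=\sigma(\lambda+1)$ and*

$$I=\int_{\mathbb R}w(t)\widehat\mu(t)\,dt,\qquad w(t)=\frac1{2\pi(\alpha+it)(\beta+it)}.$$

*Then $\delta_{X/Y}(\varepsilon)$ equals $1+\sigma Z(\lambda)I$ if $-1<\lambda<0$, and $\delta_\infty+\sigma Z(\lambda)I$ if $\lambda>0$.*

It remains to compute $I$ to within a tolerance $\zeta\le1/2$. Put $L=\lceil C_0\log(kN/\zeta)\rceil$, where $C_0$ is a sufficiently large absolute constant. From now on, $\widetilde O$ hides a fixed power of $L$. We will choose $\lambda$ and $\sigma$ so that

$$|\alpha|\ge1,\qquad|\beta|\ge1,\qquad\int e^{|y|}\,d\mu(y)\le e^L.\tag{2}$$

These conditions are assumed in Lemmas 2–6.

## 4 Randomised Fourier Accountant for Heterogeneous Compositions

### 4.1 Frequency Bands

Let $\chi$ be the indicator of $[-\frac32,\frac32]$ convolved with $2L$ uniform densities on $[-\frac1{4L},\frac1{4L}]$. This spline takes values in $[0,1]$, equals $1$ on $[-1,1]$ and vanishes outside $(-2,2)$. It satisfies $|\chi^{(r)}|\le(4L)^r$ for $r\le L$, and can be evaluated in $\widetilde O(1)$ operations.

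Let $T$ run through $1,2,4,\dots$ up to the first power of two that is at least $4/\zeta$. Define

$$w_1(t)=w(t)\chi(t),\qquad w_T(t)=w(t)\big(\chi(t/T)-\chi(2t/T)\big)\quad(T\ge2),$$

and $I_T=\int w_T\widehat\mu\,dt$. There are at most $L$ bands. Since $|w(t)|\le1/(2\pi t^2)$,

$$\Big|I-\sum_TI_T\Big|\le\zeta/4.\tag{3}$$

Let $\Pi=\sum_jk_j\operatorname{Law}(Y_j-Y_j')$, where $Y_j,Y_j'$ are independent with law $\mu_j$. Put

$$\Lambda(t)=\sum_jk_j\big(1-|\widehat\mu_j(t)|^2\big)=\int(1-\cos tx)\,d\Pi(x).$$

Then $|\widehat\mu(t)|\le e^{-\Lambda(t)/2}$. Condition (2) gives $\int y^2d\mu\le L^2+2L+2$, and hence

$$\int x^2\,d\Pi=2\operatorname{Var}(\mu)\le4L^2.\tag{4}$$

For a fixed band $T$, define

$$n=\max\{1,\Pi(|x|>1/T)\},\qquad n_0=T^2\int_{|x|\le1/T}x^2\,d\Pi(x).$$

Bands with $n_0>4L^2$ turn out to be negligible. In every other band,

$$\Lambda(t)\le2n+2n_0=\widetilde O(n)\qquad\text{for }|t|\le2T.\tag{5}$$

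### 4.2 Grid Approximation

When $n$ is large, all the frequencies that matter lie close to a single arithmetic progression. Write $\langle u\rangle$ for the distance from $u$ to $2\pi\mathbb Z$.

**Lemma 2.** *Let $n\ge L^8$ and $\vartheta=L^3/\sqrt n$. Draw $x$ from $\Pi$ conditioned on $1/T<|x|\le3L/\sqrt n$. With probability at least $9/10$, every $t$ with $|t|\le2T$ and $\Lambda(t)\le2L$ satisfies $\langle tx\rangle\le\vartheta$.*

After the atoms of each $\mu_j$ have been sorted, prefix sums allow us to compute $n$ and $n_0$, and to draw $x$, in $\widetilde O(N)$ operations. Choose

$$(J,P,R)=\begin{cases}(1,\ L^2,\ 1/8),&n<L^8,\\ \big(\lceil L^2/|x|\rceil,\ J|x|,\ \vartheta J\big),&n\ge L^8.\end{cases}$$

In both cases $L^2\le P\le2L^2$, $TP/J\ge1$ and $1/8\le R\le J/4$.

Let $Q_1$ be the least power of $2$ that is at least $8TP/J$, and let $Q_2$ be the least power of $3$ that is at least $16R$. The group $G=\mathbb Z_{Q_1}\times\mathbb Z_{Q_2}$ is cyclic, of order

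$$Q=Q_1Q_2=O(TPR/J)=\widetilde O(T/\sqrt n).\tag{6}$$

Represent $\tau=(a,b)\in G$ by integers $a\in[-Q_1/2,Q_1/2)$ and $b\in[-Q_2/2,Q_2/2)$. Define nodes, weights and a quadrature rule by

$$t_\tau=\frac{2\pi(aJ+b)}P,\qquad W(\tau)=\frac{2\pi}P\,w_T(t_\tau)\,\chi(b/R),\qquad S(\rho)=\sum_{\tau\in G}W(\tau)\widehat\rho(t_\tau).$$

### 4.3 Fast Evaluation on the Grid

If $Q$ is too large for the full sum, we sample it. Draw a uniform element $\tau_0$ of $G$ and an independent uniform generator $\Delta$. With $\tau_l=\tau_0+l\Delta$, put

$$S_M(\rho)=\frac QM\sum_{l=0}^{M-1}W(\tau_l)\widehat\rho(t_{\tau_l}).$$

Note that $S_Q=S$.

**Lemma 3.** *Let $\rho$ and $\rho'$ be lists.*

*(a) All values $\widehat\rho(t_{\tau_l})$ with $l<M\le Q$ and $W(\tau_l)\ne0$ can be computed to within $\widetilde O(e^{-L}\|\rho\|)$ in $\widetilde O(\#\rho+M)$ operations.*

*(b) The full sum $S(\rho*\rho')$ can be computed to within $O(Qe^{-L}\|\rho\|\|\rho'\|)$ in $\widetilde O(\#\rho+\#\rho')$ operations.*

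### 4.4 The Control Variate

Part (b) suggests approximating $\mu$ by a short sum of convolutions of two lists. Write $\|\xi\|_2=(\mathbb E|\xi|^2)^{1/2}$.

**Lemma 4.** *Let $L^3\le M\le e^L$. In $\widetilde O(N+mM)$ operations one can generate $\widetilde O(m)$ pairs of random lists $\rho_i,\rho_i'$, of total size $\widetilde O(N+mM)$ and with $\sum_i\|\rho_i\|\|\rho_i'\|=O(k)$, such that $\nu=\sum_i\rho_i*\rho_i'$ satisfies*

$$\|\widehat\nu(t)-\widehat\mu(t)\|_2=\widetilde O\big(\Lambda(t)M^{-3/4}\big)\qquad\text{for every }t\in\mathbb R.$$

**Algorithm 1: Randomised Fourier Accountant.**

*Input:* the $\mu_j$ and $k_j$, the numbers $\alpha,\beta,\zeta$, a failure probability $\gamma$ and a sample size $M$.

1. For each band with $n_0>4L^2$, set $\widetilde I_T=0$.
2. For each other band, let $\widetilde I_T$ be the median of the real parts of $O(\log(L/\gamma))$ independent runs of the following.
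   - Construct the grid of Section 4.2.
   - If $Q\le M$, return $S(\mu)$.
   - Otherwise draw $\nu$ and $(\tau_0,\Delta)$ independently, and return $S(\nu)+S_M(\mu-\nu)$.
3. Output $\sum_T\widetilde I_T$.

The required values of $\widehat\mu=\prod_j\widehat\mu_j^{\,k_j}$ and $\widehat\nu$ are obtained from Lemma 3(a), and $S(\nu)$ is obtained from Lemma 3(b).

## 5 Error Analysis

There are four sources of error: the tail (3), the approximations in Lemma 3, the replacement of $I_T$ by $S(\mu)$, and the sampling of the grid. We now bound the last two.

### 5.1 Discretisation and Sampling Errors

**Lemma 5.** *If $n_0>4L^2$, then $|I_T|\le e^{-L}$. Otherwise $|I_T-S(\mu)|=O(e^{-L})$ with probability at least $9/10$.*

**Lemma 6.** *For a fixed grid and a fixed finitely supported signed measure $\rho$,*

$$\text{(a)}\quad\mathbb E|S_M(\rho)-S(\rho)|^2\le\frac{3Q}M\sum_{\tau\in G}|W(\tau)\widehat\rho(t_\tau)|^2,$$

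$$\text{(b)}\quad\mathbb E|S_M(\rho)-S(\rho)|=\widetilde O\big(QT^{-2}(M^{-1}+e^{-L})\|\rho\|\big).$$

Sampling takes place only when $Q>M$. In that case (6) gives

$$\frac Q{T^2}=\frac1Q\cdot\frac{Q^2}{T^2}=\widetilde O\Big(\frac1{nM}\Big).\tag{7}$$

We have $|W|=O(T^{-2})$. Applying Lemma 6(a) to $\mu-\nu$, and then Lemma 4 and (5), we obtain

$$\big\|S(\nu)+S_M(\mu-\nu)-S(\mu)\big\|_2=\widetilde O\Big(\frac Q{T^2}\cdot M^{-1/2}\cdot nM^{-3/4}\Big)=\widetilde O(M^{-9/4}).\tag{8}$$

The control variate loses a factor $n$, and the pruned grid gains it back. For this reason the number of compositions enters only through logarithms.

### 5.2 Bounds for the Computational Complexity

Throughout, $0<\eta,\gamma\le1/2$.

**Theorem 7.** *Under (2), Algorithm 1 with a suitable $M=\widetilde O(\zeta^{-4/9})$ returns $I$ to within $\zeta$ with probability at least $1-\gamma$. It uses $\widetilde O\big((N+m\zeta^{-4/9})\log(1/\gamma)\big)$ operations.*

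Choosing $\lambda$ and $\sigma$ gives the main result.

**Theorem 8.** *For every composition as in Section 2 and every $\varepsilon\ge0$, the value $\delta(\varepsilon)$ can be computed to within $\eta$, with probability at least $1-\gamma$, in*

$$\widetilde O\bigg(\Big(N+m\Big(\frac{1+\varepsilon}\eta\Big)^{4/9}\Big)\log\frac1\gamma\bigg)$$

*operations. The hidden factor is a fixed power of $\log(kN(1+\varepsilon)/\eta)$.*

The proof of Lemma 10 of Koskela and Honkela (2021) assumes pure DP mechanisms, for which only $\varepsilon<kC_k$ is of interest. Theorem 8 does not need that assumption.

When $\delta$ is small, it is more useful to measure the error against the moments accountant bound $\delta_{X/Y}(\varepsilon)\le\delta_\infty+Z(\lambda_0)$ (Abadi et al., 2016).

**Corollary 9.** *Let $\lambda_0>0$ satisfy $0<Z(\lambda_0)\le1$, and put $\ell=2+\log(1/Z(\lambda_0))$. With probability at least $1-\gamma$, the value $\delta_{X/Y}(\varepsilon)$ can be computed to within $\eta Z(\lambda_0)/\lambda_0$ in $\widetilde O\big((N+m(\ell/\eta)^{4/9})\log(1/\gamma)\big)$ operations.*

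### 5.3 Faster Evaluation for $(\varepsilon_j,\delta_j)$-DP Mechanisms

Suppose $\mathcal M_j$ is only known to be $(\varepsilon_j,\delta_j)$-DP. The least $\delta(\varepsilon)$ valid for every such composition is given by (1) with

$$\omega_j=\frac{1-\delta_j}{1+e^{\varepsilon_j}}\big(e^{\varepsilon_j}[\varepsilon_j]+[-\varepsilon_j]\big)\tag{9}$$

(Kairouz et al., 2015; Murtagh and Vadhan, 2018).

**Theorem 10.** *For the PLDs (9), the value $\delta(\varepsilon)$ can be computed to within $\eta$, with probability at least $1-\gamma$, in*

$$\widetilde O\Big(\big(m+(1+\varepsilon)^2\min\{\eta^{-4/9},(k/\eta)^{2/5}\}\big)\log\frac1\gamma\Big)$$

*operations.*

## 6 Conclusions

We have lowered the exponent of $1/\eta$ in the cost of evaluating $\delta(\varepsilon)$ from $1$ to $4/9$, for arbitrary finitely supported mechanisms and with polylogarithmic dependence on the numbers of repetitions.

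The results are asymptotic. The logarithmic factors are large, and we have not implemented the method. Adding $\eta$ to the output gives an upper bound on $\delta(\varepsilon)$ with probability $1-\gamma$, whereas deterministic accountants give one with certainty. We do not claim that the exponent $4/9$ is optimal.

## A Proofs for the Results of Sections 3 and 4

Since $C_0$ is large, $L$ may be assumed to exceed any fixed absolute constant.

### A.1 Lemma 1

The two-sided Laplace transform of $(1-e^{-y})_+$ is $1/(z(z+1))$ on $\operatorname{Re}z>0$. The function $(1-e^{-y})_+-1=-\min\{1,e^{-y}\}$ has the same transform on $-1<\operatorname{Re}z<0$. Both functions are continuous, and the transform is integrable on vertical lines, so inversion holds pointwise.

Invert along $z=\lambda+it/\sigma$ at $y=s-\varepsilon$, and integrate against $\omega$. The result is $\sigma Z(\lambda)I$. By (1), this equals $\delta_{X/Y}-\delta_\infty$ in the first case and $\delta_{X/Y}-1$ in the second. ∎

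### A.2 Lemma 2

By (4) and Markov's inequality, the set $\{1/T<|x|\le3L/\sqrt n\}$ has $\Pi$-mass at least $n-4n/9\ge n/2$. Call a point $x$ of this set *bad* if there is a $t(x)$ with

$$|t(x)|\le2T,\qquad\Lambda(t(x))\le2L,\qquad\langle t(x)x\rangle>\vartheta.$$

It suffices to show that the bad points have mass at most $n/20$. Suppose their mass is larger.

Draw $x_1,\dots,x_L$ independently from $\Pi$ conditioned on being bad, and let $t_i=t(x_i)$. Since $1-\cos u\ge\langle u\rangle^2/5$, we have $\int\langle t_ix\rangle^2d\Pi(x)\le10L$. For $i\ne j$, independence then gives $\mathbb E\langle t_ix_j\rangle\le\sqrt{200L/n}$. Hence some outcome satisfies

$$\sum_{i\ne j}\langle t_ix_j\rangle\le L^2\sqrt{200L/n}\le\vartheta/2.$$

Let $u$ and $u'$ be the sums of the $t_i$ over two different sets of indices, and let $j$ belong to exactly one of these sets. The triangle inequality gives $\langle(u-u')x_j\rangle\ge\vartheta/2$. Thus $|u-u'|\ge\vartheta/(2|x_j|)\ge L^2/6\ge1$.

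All $2^L$ subset sums lie in $[-2LT,2LT]$, so $2^L\le4LT+1$. This contradicts $T\le8/\zeta$ and the choice of $L$. ∎

### A.3 Lemma 3

Call $f\in C^L(\mathbb R^2)$ *regular of height $H$* if it vanishes outside $[-\frac14,\frac14]^2$ and $|\partial_i^rf|\le HL^{3r}$ for $i=1,2$ and $0\le r\le L$.

**Lemma A.1.** *Let $f$ be regular of height $H$, let $u\in\mathbb R^2$, and let $Q_1,Q_2$ be any positive integers. On $\mathbb Z_{Q_1}\times\mathbb Z_{Q_2}$, with centred representatives, the function*

$$(a,b)\mapsto f(a/Q_1,b/Q_2)\,e^{2\pi i(au_1+bu_2)}$$

*is within $He^{-L}$ of a combination of $\widetilde O(1)$ characters whose coefficients have modulus at most $H$. The combination is computable in $\widetilde O(1)$ operations from the values of $f$ at $\widetilde O(1)$ points that do not depend on $u$.*

*Proof.* The integer parts of $u_iQ_i$ contribute a character. Let $\theta_i$ be the fractional parts, and extend $g(z)=f(z)e^{2\pi i\theta\cdot z}$ periodically from $[-\frac12,\frac12)^2$. Then $|\partial_i^Lg|\le H(2L^3)^L$. Integration by parts bounds each Fourier coefficient whose index has sup-norm $j$ by $H(L^3/(\pi j))^L$.

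There are $8j$ such indices. The coefficients with $j>L^3$ therefore have total modulus at most $8HL^6\pi^{-L}\le He^{-L}/2$. Trigonometric interpolation of $g$ on the uniform grid with $(2L^3+1)^2$ points has uniform error at most twice this total. Its coefficients are averages of numbers of modulus at most $H$. ∎

The plateau $f_0(z)=\chi(8z_1)\chi(8z_2)$ is regular of height $1$ and equals $1$ on $[-\frac18,\frac18]^2$. We claim that the weights have the following property.

**(W)** $W(a,b)=f(a/Q_1,b/Q_2)$, where $f$ is regular of height $O(T^{-2})$ and is supported in $[-\frac18,\frac18]^2$.

Indeed, (2) gives $|w^{(r)}(t)|\le(r+1)!\max\{1,|t|\}^{-r-2}$. By the Leibniz rule,

$$|w_T^{(r)}|\le CT^{-2}(CL/T)^r\qquad(0\le r\le L)\tag{10}$$

for an absolute constant $C$. Regard $a$ and $b$ as real variables. On the support of $W$ we have $|b|\le2R\le Q_2/8$ and $|a|\le TP/(\pi J)+\frac12\le Q_1/8$. The derivatives of $t_{(a,b)}$ with respect to $a/Q_1$ and $b/Q_2$ are $2\pi Q_1J/P$ and $2\pi Q_2/P$, and both are $O(T)$. Finally, $Q_2/R=O(1)$. Together with (10), these facts prove (W).

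*Proof of (a).* The phase $t_{(a,b)}y$ is linear in $(a,b)$. Apply Lemma A.1 with $f_0$ to each atom $y$ of $\rho$. On the support of $W$, this approximates $\widehat\rho(t_\tau)$ to within $e^{-L}\|\rho\|$ by $\widetilde O(\#\rho)$ characters of total weight $\widetilde O(\|\rho\|)$.

Along the progression, each character has the form $l\mapsto ce^{2\pi ilu}$. Apply Lemma A.1 again with $f_0$, now with second modulus $1$ and with first modulus a power of two in $[8M,16M)$. The plateau covers $0\le l<M$, so a single FFT gives all the values.

*Proof of (b).* By (W), $S(\rho*\rho')$ is the sum over $G$ of the product of $W(\tau)\widehat\rho(t_\tau)$ and $f_0(a/Q_1,b/Q_2)\widehat{\rho'}(t_\tau)$. Lemma A.1 approximates these two functions by sums $\sum c_\psi\psi$ and $\sum c'_\psi\psi$ of $\widetilde O(\#\rho)$ and $\widetilde O(\#\rho')$ characters. The errors are $O(e^{-L}\|\rho\|)$ and $e^{-L}\|\rho'\|$. The product of the two approximations sums over $G$ to $Q\sum_\psi c_\psi c'_{\bar\psi}$, which is evaluated by sorting. ∎

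### A.4 Lemma 4

None of the constructions below depends on $t$. We fix $t$ in the estimates and suppress it. For a probability measure $\rho$, put $V(\rho)=1-|\widehat\rho|^2$, which is the variance of $e^{ity}$ under $\rho$.

**Step 1: sparse products.** Represent a probability list $\rho$ as the law of a step function $q$ on $[0,1)$. Cut $q$ into slices $q_i(u)=q((i+u)/M)$, where $0\le i<M$ and $0\le u<1$, and extend each slice with period $1$. Do the same for a second probability list $\rho'$.

Draw a uniform permutation $\pi$ and independent uniform shifts $\xi_i\in[0,1)$. Define $\rho\diamond\rho'$ to be the law of

$$q_i(u)+q'_{\pi(i)}(u+\xi_i)$$

for uniform $(i,u)$. It has at most $\#\rho+\#\rho'+3M$ atoms and is computed by merging breakpoints. We claim that

$$\mathbb E\big|\widehat{\rho\diamond\rho'}-\widehat\rho\,\widehat{\rho'}\big|^2\le2V(\rho)V(\rho')/M.\tag{11}$$

Let $g_j=e^{itq_j}-\widehat\rho$ and $c_j=\int_0^1g_j$, with primed analogues for $\rho'$. Then

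$$\sum_jc_j=0,\qquad\sum_j|c_j|^2\le\sum_j\int_0^1|g_j|^2=MV(\rho).$$

The terms linear in $g$ or in $g'$ sum to zero. The error is therefore $M^{-1}\sum_jH_j$, where $H_j=\int_0^1g_j(u)g'_{\pi(j)}(u+\xi_j)\,du$. By Cauchy–Schwarz, $\sum_j\mathbb E|H_j|^2\le MV(\rho)V(\rho')$. Given $\pi$, the $H_j$ are independent with means $c_jc'_{\pi(j)}$, so

$$\sum_{j\ne l}\mathbb E\,H_j\overline{H_l}=\frac{\sum_j|c_j|^2\sum_j|c'_j|^2}{M(M-1)}\le MV(\rho)V(\rho').$$

This proves (11).

**Step 2: sparse squares.** Using $\rho\diamond\rho$ would double the size of the list. Instead, cut $\rho$ into $2M$ slices and pair consecutive slices. For each pair, an independent fair coin assigns one slice to $\rho_+$ and the other to $\rho_-$. After normalisation, $\rho=(\rho_++\rho_-)/2$. Define $\rho^\diamond=\rho_+\diamond\rho_-$, which has at most $\#\rho+5M$ atoms.

With $c_j$ defined for these $2M$ slices, we have $\widehat\rho_\pm=\widehat\rho\pm r$, where $r=\frac1{2M}\sum_j\pm(c_{2j}-c_{2j+1})$ has independent signs. Thus $\mathbb E|r|^2\le V(\rho)/M$ and $\mathbb E|r|^4\le3V(\rho)^2/M^2$. Moreover, $\widehat\rho_+\widehat\rho_-=\widehat\rho^{\,2}-r^2$ and $V(\rho_+)+V(\rho_-)\le2V(\rho)$. Combining this with (11) gives

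$$\big\|\widehat{\rho^\diamond}-\widehat\rho^{\,2}\big\|_2\le3V(\rho)/\sqrt M.\tag{12}$$

**Step 3: one pass through a tree.** Form each $\mu_j^{*k_j}$ by repeated squaring and multiplication, and combine the results in a balanced binary tree. The whole tree has depth at most $L$ and at most $mL$ gates, and each $\mu_j$ labels at most $L$ leaves. A gate $v$ has exact law $\mu_v=\mu_{v'}*\mu_{v''}$. For a squaring gate, $v'=v''$ is its only child.

A *pass* assigns a probability list $A_v$ to every node. It is exact at the leaves, and uses $A_{v'}\diamond A_{v''}$ or $A_{v'}^\diamond$ at the gates. Each leaf and each gate contributes atoms only to itself and its ancestors. The total size and cost of a pass are therefore $\widetilde O(N+mM)$.

Put $d_v=1-|\widehat\mu_v|$, $e_v=\widehat A_v-\widehat\mu_v$ and $\kappa=12L/\sqrt M\le1$. We claim that

$$\|e_v\|_2\le\kappa d_v,\qquad\|V(A_v)\|_2\le4d_v.\tag{13}$$

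We prove by induction that $\|e_v\|_2\le\kappa_hd_v$ for nodes of height at most $h$, where $1+\kappa_h=(1+6/\sqrt M)^h$. Suppose this holds for the children of $v$. For a child $u$ we have $V(A_u)\le2(d_u+|e_u|)$ and $d_u\le d_v$. Hence $\|V(A_u)\|_2\le2(1+\kappa_h)d_v$. By (11) or (12), followed by Cauchy–Schwarz,

$$\|\widehat A_v-\widehat A_{v'}\widehat A_{v''}\|_2\le6(1+\kappa_h)d_v/\sqrt M.$$

Since $|\widehat A_{v''}|\le1$, the inherited error satisfies

$$\|\widehat A_{v'}\widehat A_{v''}-\widehat\mu_v\|_2\le\|e_{v'}\|_2+|\widehat\mu_{v'}|\,\|e_{v''}\|_2\le\kappa_h\big(d_{v'}+|\widehat\mu_{v'}|d_{v''}\big)=\kappa_hd_v.$$

The two bounds add up to $\kappa_{h+1}d_v$. As $\kappa_L\le\kappa$, both parts of (13) follow.

**Step 4: cancelling the first-order error.** Let $K_v=2^s$, where $s$ is the number of squaring gates strictly above $v$. The sum of $K_v$ over all gates is $k-1$.

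Since $d_v\le d_{v'}+d_{v''}$, the quantity $K_vd_v$ is at most the sum of $K_ud_u$ over the children $u$ of $v$. The corresponding sum over all leaves is $\sum_jk_j(1-|\widehat\mu_j|)\le\Lambda(t)$. Summing one depth at a time gives

$$\sum_{\text{gates }v}K_vd_v\le L\Lambda(t).\tag{14}$$

Let $\bar\mu_v$ be the convolution of $\mu_u$ over the siblings $u$ met on the path from $v$ to the root. The child of a squaring gate counts as its own sibling, and $\bar\mu_{\rm root}=[0]$.

Run three independent passes $A$, $B$ and $C$. Let $E_v$ be the empirical measure of $\lceil\sqrt M\rceil$ independent draws from the convolution of the $C_u$ over the same siblings. Each draw costs $\widetilde O(1)$ operations. By (13),

$$\|\widehat E_v-\widehat{\bar\mu}_v\|_2\le M^{-1/4}+L\kappa=\widetilde O(M^{-1/4}).\tag{15}$$

Define

$$\Theta_v=\tfrac12\big(A_{v'}*B_{v''}+B_{v'}*A_{v''}-A_v-B_v\big),$$

$$\nu_0=\tfrac12(A_{\rm root}+B_{\rm root})+\sum_{\text{gates }v}K_v\,\Theta_v*E_v.$$

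Let $e_v$ and $f_v$ be the errors of the passes $A$ and $B$, and put $g_v=(e_v+f_v)/2$. Then

$$\widehat\Theta_v=\big(\widehat\mu_{v''}g_{v'}+\widehat\mu_{v'}g_{v''}-g_v\big)+\tfrac12(e_{v'}f_{v''}+f_{v'}e_{v''}).$$

For both kinds of gate,

$$K_v\widehat{\bar\mu}_v\big(\widehat\mu_{v''}g_{v'}+\widehat\mu_{v'}g_{v''}\big)=\sum_{u\text{ child of }v}K_u\widehat{\bar\mu}_ug_u.$$

Since $g_u=0$ at the leaves, the linear terms weighted by $K_v\widehat{\bar\mu}_v$ telescope to $-g_{\rm root}$. Consequently

$$\widehat\nu_0-\widehat\mu=\sum_{\text{gates }v}K_v\Big(\tfrac12\widehat{\bar\mu}_v(e_{v'}f_{v''}+f_{v'}e_{v''})+\widehat\Theta_v(\widehat E_v-\widehat{\bar\mu}_v)\Big).$$

Every product of errors here has independent factors. By (13), the first term in the bracket has norm at most $\kappa^2d_v$, and $\|\widehat\Theta_v\|_2\le3\kappa d_v$. With (14) and (15), this gives $\|\widehat\nu_0-\widehat\mu\|_2=\widetilde O(\Lambda(t)M^{-3/4})$.

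**Step 5: from three factors to two.** Consider a term $A_{v'}*B_{v''}*E_v$ of $\nu_0$. Let $F$ be the empirical measure of $\lceil\sqrt M\rceil$ fresh draws from $B_{v''}$. Replace the term by

$$(A_{v'}\diamond E_v)*(B_{v''}-F)+A_{v'}*(F*E_v),$$

where $F*E_v$ is written out as a list of $O(M)$ atoms. The resulting change is

$$(A_{v'}\diamond E_v-A_{v'}*E_v)*(B_{v''}-F).$$

Given the passes and $E_v$, these two factors are independent. By (11), the conditional mean square of the transform of the change is at most $2V(A_{v'})V(B_{v''})M^{-3/2}$. By (13) and Cauchy–Schwarz, its norm is $O(d_vM^{-3/4})$.

Treat the terms $B_{v'}*A_{v''}*E_v$ in the same way, and call the result $\nu$. The error bound follows from (14). Each gate $v$ contributes $O(1)$ pairs of lists, of total weight $O(K_v)$. Their size is at most a constant times $M$ plus the sizes of the lists at $v$, $v'$ and $v''$. This gives the remaining claims. ∎

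## B Proofs for the Results of Section 5

### B.1 Lemma 5

Suppose $n_0>4L^2$. By (4) we have $T\ge2$, so $T/2\le|t|\le2T$ on the support of $w_T$. Since $1-\cos u\ge u^2/3$ for $|u|\le2$, it follows that $\Lambda(t)\ge n_0/12\ge2L$ there. As $\int|w|\le1/2$, we get $|I_T|\le e^{-L}$.

For the second claim, let $g(y)=\int w_T(t)e^{ity}dt$. Poisson summation gives

$$\frac{2\pi}P\sum_{l\in\mathbb Z}w_T(2\pi l/P)\,e^{2\pi ily/P}=\sum_{r\in\mathbb Z}g(y+rP).$$

By (10), $|g(y)|=O\big((CL/|y|)^L\big)$. Since $P\ge L^2$, the terms with $r\ne0$ sum to $O(e^{-L})$ when $|y|\le P/2$. For all other $y$, both $g(y)$ and the left-hand side are $O(1)$, and by (2) these $y$ have $\mu$-mass at most $e^{L-P/2}$. Integrating over $\mu$ shows that the trapezoidal rule with nodes $2\pi l/P$ gives $I_T$ to within $O(e^{-L})$.

If $n<L^8$, this rule is exactly $S(\mu)$. Otherwise, each $l$ has at most one representation $aJ+b$ with $|b|<2R$. Thus $S(\mu)$ is obtained from the rule by multiplying each term by a factor in $[0,1]$.

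Assume the conclusion of Lemma 2, and let $t=2\pi l/P$ satisfy $|t|\le2T$ and $\Lambda(t)\le2L$. Then $\langle2\pi l/J\rangle=\langle tx\rangle\le\vartheta$. Hence $l$ is within $R$ of $J\mathbb Z$, and its factor is $1$. At every other node in the support of $w_T$ we have $|\widehat\mu|\le e^{-L}$, and the total absolute weight of the nodes is $O(1)$. ∎

### B.2 Lemma 6

Let $D(z)=M^{-1}\sum_{l<M}z^l$. If $W(\tau)\widehat\rho(t_\tau)=\sum_\psi c_\psi\psi(\tau)$ is the expansion in characters of $G$, then

$$S_M(\rho)-S(\rho)=Q\sum_{\psi\ne1}c_\psi\,\psi(\tau_0)\,D(\psi(\Delta)).$$

If $\psi$ has order $d>1$, then $\psi(\Delta)$ is uniform on the primitive $d$th roots of unity. There are at least $d/3$ of these, because $d$ has no prime factors other than $2$ and $3$.

(a) Counting the pairs $l\equiv l'\pmod d$ gives

$$\frac1d\sum_{z^d=1}|D(z)|^2\le\frac{\lceil M/d\rceil}M\le\frac1d+\frac1M.$$

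The root $z=1$ contributes exactly $1/d$, so $\mathbb E|D(\psi(\Delta))|^2\le3/M$. The claim follows from orthogonality in $\tau_0$ and Parseval's identity.

(b) By linearity we may assume that $\rho$ is a unit mass. The bound $|D(e^{2\pi iu/d})|\le d/(2M\min\{u,d-u\})$, valid for $0<u<d$, gives

$$\mathbb E|D(\psi(\Delta))|\le3(1+\log Q)/M.$$

By (W) and Lemma A.1, $W(\tau)\widehat\rho(t_\tau)$ is within $O(T^{-2}e^{-L})$ of a character sum of total weight $\widetilde O(T^{-2})$. Apply the last display to each nontrivial character. The remainder changes both $S$ and $S_M$ by $O(QT^{-2}e^{-L})$. ∎

### B.3 Theorem 7

One run costs $\widetilde O(N+mM)$ operations, by Lemmas 3 and 4. The approximations of Lemma 3 change its result by $\widetilde O(kQe^{-L})$. Since $Q=\widetilde O(1/\zeta)$, this error and the error in Lemma 5 add up to at most $\zeta/(4L)$.

Take $M=\lceil L^c\zeta^{-4/9}\rceil$, where $c\ge3$ is an absolute constant large enough to make (8) at most $\zeta/(40L)$. By Markov's inequality and Lemma 5, each run is within $\zeta/(2L)$ of $I_T$ with probability at least $4/5$. By Hoeffding's inequality, the median is within $\zeta/(2L)$ of $\operatorname{Re}I_T$ with probability at least $1-\gamma/L$.

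The discarded bands satisfy the same error bound by Lemma 5. Since $I$ is real, a union bound over the bands and (3) complete the proof. ∎

### B.4 Theorem 8 and Corollary 9

Both proofs use the inequality

$$\int e^{|y|}d\mu\le\frac{Z(\lambda+1/\sigma)+Z(\lambda-1/\sigma)}{Z(\lambda)}.\tag{16}$$

*Theorem 8.* Take $\sigma=2+\varepsilon$ and $\lambda=-1/\sigma$, so that $\alpha=-1$ and $\beta\ge1$. By Hölder's inequality, $Z(-\theta)\le e^{\theta\varepsilon}$ for $0\le\theta\le1$. In particular $Z(0)\le1$, $Z(\lambda)\le e$ and $Z(2\lambda)\le e^2$.

We have $1-\delta_{X/Y}=\int\min\{1,e^{\varepsilon-s}\}\,d\omega\le Z(\lambda)$. If $Z(\lambda)\le\eta$, we therefore return $1$. Otherwise (16) is at most $9/\eta$, so (2) holds with $\zeta=\eta/(e\sigma)$. Lemma 1 and Theorem 7 then give $\delta_{X/Y}$ to within $\eta$. Do this for both directions, each with failure probability $\gamma/2$, and take the maximum. ∎

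*Corollary 9.* Take $\sigma=\ell/\lambda_0$ and $\lambda=\lambda_0(1-1/\ell)$, so that $\beta>\alpha=\ell-1\ge1$. Since $Z$ is log-convex and $Z(0)\le1$,

$$Z\big(\lambda_0(1-r/\ell)\big)\le Z(\lambda_0)^{1-r/\ell}\le e^rZ(\lambda_0)\qquad(r=0,1,2).$$

If $Z(\lambda)\le\eta Z(\lambda_0)/\ell$, return $\delta_\infty$. This is accurate enough by Lemma 1, because $|I|\le1/2$. Otherwise (16) is at most $9\ell/\eta$, and Theorem 7 applies with $\zeta=\eta/(e\ell)$. The error is at most $\sigma Z(\lambda)\zeta\le\eta Z(\lambda_0)/\lambda_0$. ∎

### B.5 Theorem 10

Choose $\sigma$, $\lambda$ and $\zeta$ as for Theorem 8, and again assume $Z(\lambda)>\eta$. Then

$$\mu_j=(1-p_j)[y_j]+p_j[y_j-x_j],\qquad x_j=\frac{2\varepsilon_j}\sigma,\qquad p_j=\frac1{1+e^{(1-2/\sigma)\varepsilon_j}}\le\frac12,$$

where $y_j=(\varepsilon_j-\varepsilon/k)/\sigma$. We keep the bands and grids of Algorithm 1 and change only the way $S(\mu)$ is estimated.

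**Step 1: evaluating $\widehat\mu$ on a progression in $\widetilde O(m+M)$ operations.** Put $u_j=p_j(e^{-itx_j}-1)$ and $U_r=\sum_jk_ju_j^r$. Both $\Lambda$ and $U_r$ are transforms of lists with $O(rm)$ atoms and total absolute weight at most $k$.

Compute $\Lambda,U_1,\dots,U_{13L}$ to within $e^{-30L}$ by Lemma 3(a). This accuracy is available because the proof of that part works equally well with $40L$ in place of $L$ in the definition of $f_0$ and in Lemma A.1. Where the computed $\Lambda$ exceeds $2L+1$, return $0$, with error at most $e^{-L}$.

At the other nodes, $p_j\le1/2$ gives $\sum_jk_j|u_j|^2\le\Lambda\le3L$. Write

$$\widehat\mu(t)=e^{it\sum_jk_jy_j}\,e^{U_1}\,\Phi(1),\qquad\Phi(z)=\prod_j\big((1+zu_j)e^{-zu_j}\big)^{k_j},$$

and note that $|e^{U_1}|\le1$. The inequality $|(1+\xi)e^{-\xi}|\le e^{|\xi|^2/2}$ gives $|\Phi|\le e^{12L}$ on the circle $|z|=e$. By Cauchy's estimate, the Taylor polynomial of degree $13L$ gives $\Phi(1)$ to within $e^{-L}$. Its coefficients are computed in $\widetilde O(1)$ operations from the formal identity

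$$\Phi(z)=\exp\Big(\sum_{r\ge2}(-1)^{r-1}U_rz^r/r\Big).$$

Up to this degree, the errors in the $U_r$ replace $\Phi$ by $\Phi e^q$, where $q$ is a polynomial with $|q|\le13Le^{-17L}$ on $|z|=e$. By Cauchy's estimate again, they change the result by $O(e^{-L})$.

This handles the bands with $Q\le M$. If $Q>M$ and $n>M^{1/4}$, we return $S_M(\mu)$. By Lemma 6(b) and (7), its mean absolute error is

$$\widetilde O\big(1/(nM^2)\big)=\widetilde O(M^{-9/4}).\tag{17}$$

**Step 2: the bands with $Q>M$ and $n\le M^{1/4}$.** Call a factor *wide* if $x_j>1/T$ and *narrow* otherwise. Let $\rho_1,\dots,\rho_h$ be the wide factors, repeated according to their multiplicities.

We first bound $h$. A wide factor with $\varepsilon_j\le1$ has $p_j\ge1/4$, so it contributes at least $3/8$ to $\Pi(|x|>1/T)$. Moreover, the convexity of $\log\cosh$ gives

$$\eta<Z(\lambda)\le e\prod_j\Big(\frac{\cosh((1-2/\sigma)\varepsilon_j/2)}{\cosh(\varepsilon_j/2)}\Big)^{k_j}\le e\prod_j\cosh(\varepsilon_j/2)^{-2k_j/\sigma}.$$

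Thus only $O(\sigma L)$ factors have $\varepsilon_j>1$, and $h=\widetilde O(\sigma n)$.

Next we absorb the narrow factors into the weights. Let $y_0$ be the mean of their sum, and let $\mu^{\rm nar}$ be the law of the centred sum. Its variance is $n_0/(2T^2)\le2L^2/T^2$. For a centred variable $\xi$ with $|\xi|\le1$ we have $\mathbb Ee^\xi\le e^{\mathbb E\xi^2}$. Applying this to each summand gives

$$\int e^{T|y|/L}\,d\mu^{\rm nar}(y)\le2e^2.$$

The $r$th derivative of $\widehat\mu^{\rm nar}$ is therefore bounded by $2e^2r!(L/T)^r$. It follows that $W'(\tau)=W(\tau)\widehat\mu^{\rm nar}(t_\tau)$ has property (W).

The values of $W'$ required by Lemma A.1 are computed once, in $\widetilde O(m)$ operations. That lemma then approximates any further value in $\widetilde O(1)$ operations. Lemmas 3 and 6 use no property of the weights other than (W), so they apply to the rule $S'$ with weights $W'$. Also $S(\mu)=S'(\mu^{\rm wide})$, where $\mu^{\rm wide}=[y_0]*\rho_1*\cdots*\rho_h$.

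Finally, put $M'=\lceil M/n\rceil$ and simulate two independent families of $M'$ walks with steps $\rho_1,\dots,\rho_h$. Let $A_j$ be the empirical law, in the first family, of $y_0$ plus the first $j$ steps. Let $B_j$ be the empirical law, in the second family, of the sum of steps $j+1,\dots,h$, and let $b_j$ be the exact law of that sum. Define

$$\nu=A_h+\sum_{j=1}^h(A_{j-1}*\rho_j-A_j)*B_j.$$

With $b_j$ in place of $B_j$, this expression telescopes to $\mu^{\rm wide}$. Hence

$$\widehat\nu-\widehat\mu^{\rm wide}=\sum_{j=1}^h(\widehat A_{j-1}\widehat\rho_j-\widehat A_j)(\widehat B_j-\widehat b_j).$$

The first factors are martingale differences, and they are independent of the second family. Every factor has mean square at most $1/M'$. The sum therefore has norm at most $\sqrt h/M'$.

We return $S'(\nu)+S'_{M'}(\mu^{\rm wide}-\nu)$. By Lemma 3, this costs $\widetilde O(m+(h+1)M')=\widetilde O(m+\sigma M)$ operations. By Lemma 6(a) and (7), its root mean square error is

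$$\widetilde O\Big(\frac1{nM}\cdot\frac{\sqrt h}{M'^{3/2}}\Big)=\widetilde O\big(\sqrt\sigma\,nM^{-5/2}\big).\tag{18}$$

**Step 3: choosing $M$.** Since $n\le k$, the bounds (17) and (18), each in the range where it is used, are both

$$\widetilde O\big(\sqrt\sigma\,\min\{k,M^{1/4}\}\,M^{-5/2}\big).$$

Take $M=\big\lceil L^c\sigma\min\{\eta^{-4/9},(k/\eta)^{2/5}\}\big\rceil$ with a sufficiently large absolute constant $c$. The mean error of a run is then at most $\zeta/(40L)$, and a run costs $\widetilde O(m+\sigma M)$ operations. Taking medians and summing over the bands as in Section B.3, and then applying Lemma 1, proves the theorem. ∎
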